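\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\GG}{\mathscr{G}_{NN}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Deep Generative Models with Any Input Dimension:\\ A Short Proof with Polynomial Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative networks can produce high-dimensional data from low-dimensional noise. Wang, Niu, Wang and Li showed that ReLU networks with bounded weights and logarithmic depth approximate distributions on a compact $d$-dimensional Riemannian manifold from a uniform input of any dimension. Their proof uses space-filling manifolds and the regularity theory of optimal transport, and their width bound is super-exponential when the input dimension is at most $d$. In this work, we give an elementary proof of under a page. The generator is a sum of trapezoids, one for each small cell of the manifold. Each trapezoid takes two neurons per layer, and the error it causes is controlled by the area of two triangles. The proof treats all input dimensions at once, needs no density, and reaches error $\epsilon$ with width $O(\epsilon^{-d})$. Super-exponential width is therefore unnecessary. Size bounds of the same order follow for every Wasserstein distance of finite order.
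\end{abstract}

\section{Introduction}

Generative models such as generative adversarial networks \citep{goodfellow} and variational auto-encoders \citep{kingma} draw samples by passing simple noise through a neural network. The noise usually has far fewer coordinates than the data. A common justification is the manifold hypothesis, under which data in $\RR^D$ lie on a manifold of dimension $d\ll D$.

Under this hypothesis, \citet{dahal} proved that an input of dimension $d+1$ suffices for approximation in Wasserstein distance, using networks with bounded weights, logarithmic depth and polynomial width. \citet{wang} extended the result to every input dimension $m\ge1$. For $m\le d$ their width bound grows faster than any power of the inverse error, which they interpret as a trade-off among dimension, accuracy and complexity.

However, their proof is long and rests on deep results. Shorter constructions with a scalar input are known, notably that of \citet{yang}, but that construction leaves the weights uncontrolled.

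In this work, we prove the theorem of \citet{wang}, with a smaller width, from the single formula
\[
g(z)=\sum_{i=1}^N x_i\,\max\bigl\{0,\;1-2^k\dist(z_1,I_i)\bigr\}.
\]
Here $x_i$ is a point in the $i$th cell of a partition of the manifold, and $I_i$ is an interval whose length is the mass of that cell. The ingredients are familiar, and Section~\ref{sec:existing} credits them. The simplification comes from letting the summands overlap freely. We do not ask $g$ to pass through the points $x_i$ or to stay near the manifold, so each summand can be built and estimated by itself.

Section~2 fixes the setting and reviews earlier work. Section~3 states the results, Section~4 proves the two theorems, and Section~5 discusses their scope. The Appendix contains details for the supplementary results only.

\section{Preliminaries}

We recall the network class, the distance and the geometric assumption, and then describe the existing proofs.

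\subsection{Generative Models}

Let $\rho$ be the uniform distribution on $[0,1]^m$. A generator $g:\RR^m\to\RR^D$ produces the distribution $g_\sharp\rho$ of $g(Z)$, where $Z\sim\rho$. Write $\sigma(t)=\max\{t,0\}$, applied entrywise. The class $\GG(m,L,p,\kappa)$ consists of the generators whose coordinates have the form
\[
V_\ell\,\sigma\bigl(\cdots\sigma(V_1z+b_1)\cdots\bigr)+b_\ell,\qquad \ell\le L,
\]
where each matrix $V_j$ has at most $p$ rows and columns, and all entries of $V_j$ and $b_j$ have absolute value at most $\kappa$. This is the class used by \citet{dahal} and \citet{wang}. It increases with $L$, $p$ and $\kappa$.

\subsection{Optimal Transport}

For $1\le r<\infty$, the Wasserstein distance $W_r(\mu,\nu)$ is the infimum of $(\EE\|X-Y\|^r)^{1/r}$ over all pairs with $X\sim\mu$ and $Y\sim\nu$, where $\|\cdot\|$ is the Euclidean norm. Evaluating two maps at the same random point gives
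\begin{equation}\label{eq:couple}
W_r(f_\sharp\mu,g_\sharp\mu)\le\|f-g\|_{L^r(\mu)}.
\end{equation}
Our approximation proof uses only this bound and the triangle inequality.

\subsection{Riemannian Manifold}

\begin{assumption}\label{as}
The set $\MM\subset[-B,B]^D$ is an isometrically embedded compact Riemannian manifold of dimension $d\ge1$, and $Q$ is a Borel probability measure on $\MM$.
\end{assumption}

The manifold may have a boundary, and it need not be connected or orientable.

\subsection{Existing Work}\label{sec:existing}

The result to be reproved is the following. Statement numbers in citations refer to arXiv versions, and asymptotic notation refers to $\epsilon\to0$ with the other data fixed.

\begin{theorem}[Theorem 3.1 of \citealp{wang}]\label{thm:old}
Let Assumption~\ref{as} hold, and let $Q$ have a density, with respect to volume, that is bounded away from zero. For every $m\ge1$ and $\epsilon>0$, some $g\in\GG(m,L,p,\kappa)$ satisfies $W_1(g_\sharp\rho,Q)<\epsilon$, where
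\[
L=O\bigl(\log(1/\epsilon)\bigr),\qquad
p=\begin{cases}O(D\epsilon^{-m/\alpha(m,\epsilon)}),&m\le d,\\ O(D\epsilon^{-d/\alpha}),&m>d,\end{cases}\qquad
\kappa=\max\{B,1\}.
\]
Here $\alpha\in(0,1)$ is a constant, while $\alpha(m,\epsilon)>0$ tends to $0$ with $\epsilon$.
\end{theorem}

The original proof has three cases. For $m>d$ it invokes the theorem of \citet{dahal}, which relies on Caffarelli's regularity theory and on network approximation of H\"older functions. For $2\le m\le d$ it constructs a space-filling manifold, projects $Q$ onto it, smooths the projection, and invokes the same theorem. For $m=1$ it reparameterizes and approximates a curve. Weyl's tube formula and Monge--Amp\`ere theory are then used to track the exponent.

Other work generates distributions from a scalar input. \citet{bailey} and \citet{peb} use sawtooth space-filling curves. \citet{riegler} extend this line to rectifiable measures, with bounded quantized weights and complexity governed by the intrinsic dimension. \citet{huang} realize a staircase of cell masses, with ramps in place of jumps, by a recurrence with bounded parameters. It takes $O(\epsilon^{-D})$ iterations.

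The closest argument to ours, and the simplest earlier one that we know, is due to \citet[Lemmas 3.1 and 3.2]{yang}. It already gives polynomial width when the weights are unrestricted. They replace $Q$ by a discrete measure and follow a polygonal path that pauses at each atom. The travel times are subtracted from the masses, which imposes a condition on every mass and every distance between consecutive atoms. They then construct a coupling along the segments and apply a representation lemma for piecewise linear maps. To reach Theorem~\ref{thm:old} by this route, one must also bound the slopes and trade large weights for depth, as in \citet[Appendix A]{pgeb}.

From \citet{yang} we take the idea of giving each atom an interval of matching length. Selecting a patch by an approximate indicator of the first input coordinate appears in \citet{dahal}. Repeated doubling is a standard way to keep weights bounded, and the two-neuron doubling layer below is used to build trapezoids in \citet[proof of Lemma 19]{martinez}. Our contribution is the observation that a plain sum of trapezoids proves the whole theorem. It needs no path, no conditions on the atoms, no description of the generated law, and no general representation or rescaling lemma.

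\section{Main Theory}

Theorem~\ref{thm:old} invites a question: \emph{does a small input dimension call for a different construction, or for super-polynomial width?} It calls for neither.

\begin{theorem}[Approximation from Any Input Dimension]\label{thm:main}
Under Assumption~\ref{as}, there is a constant $C\ge1$, depending only on $\MM$, with the following property. For every $m\ge1$ and $0<\epsilon\le1$, some $g\in\GG(m,L,p,\kappa)$ satisfies $W_1(g_\sharp\rho,Q)<\epsilon$, where
\[
L=(d+1)\log_2\frac1\epsilon+\log_2\bigl(C\kappa\sqrt D\bigr)+5,\qquad
p=\max\{2C\epsilon^{-d},m\},\qquad \kappa=\max\{B,1\}.
\]
\end{theorem}

This contains Theorem~\ref{thm:old}, whichever exponents are used there. The depth has the required order and the weight bound is the same. If $m>d$, then $\epsilon^{-d}\le\epsilon^{-d/\alpha}$ for every $\alpha\in(0,1)$. If $m\le d$, then every positive function $\alpha(m,\epsilon)\to0$ satisfies $m/\alpha(m,\epsilon)\ge d$ for small $\epsilon$. For instance, $\alpha(m,\epsilon)=m\epsilon/(2d)$ works for all $\epsilon\le1$. For $\epsilon>1$, use the network for $\epsilon=1$. If one also wants the depth to be free of $D$, the term $\log_2\sqrt D$ can be exchanged for the factor $D$ that Theorem~\ref{thm:old} allows in the width; see the end of Section~\ref{sec:proof}.

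In particular, the clause $\alpha(m,\epsilon)\to0$ describes the growth of an upper bound only. \citet{wang} leave lower bounds open, and Theorem~\ref{thm:main} shows that no super-polynomial lower bound on the width holds.

We next consider independent samples $X_1,\dots,X_n\sim Q$ with empirical distribution $Q_n$. Let $\widehat g_n$ be a measurable choice of minimizer of $W_1(g_\sharp\rho,Q_n)$ over $\GG(m,L,p,\kappa)$. Minimizers exist because the parameters range over a compact set.

\begin{theorem}[Statistical Guarantee]\label{thm:stat}
Let Assumption~\ref{as} hold, and let $\delta>0$ satisfy $d+\delta\ge2$. Take $L,p,\kappa$ at least as large as in Theorem~\ref{thm:main} with $\epsilon=n^{-1/(d+\delta)}$. Thus $L=O(\log n)$, $p=O(n^{d/(d+\delta)})$ and $\kappa=\max\{B,1\}$ suffice. Then, for every $m\ge1$,
\[
\EE\,W_1(\widehat g_{n\sharp}\rho,Q)\le(1+C_\delta)\,n^{-1/(d+\delta)},
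\]
where $C_\delta$ does not depend on $n$.
\end{theorem}

This recovers Theorem 3.2 of \citet{wang} with sublinear width. The condition $d+\delta\ge2$ is not stated there. It excludes only $d=1$ with $\delta<1$, and Section~\ref{sec:stat} shows that the conclusion fails in that case.

Finally, \citet[Corollary 3.3]{wang} prove that approximation is possible in $W_r$ and leave the size of the network open. Our construction supplies it.

\begin{corollary}\label{cor}
For every $1\le r<\infty$, Theorem~\ref{thm:main} holds with $W_r$ in place of $W_1$ and $rL$ in place of $L$.
\end{corollary}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\paragraph{Step 1: The cells.}
By compactness, $\MM$ is covered by the images of finitely many smooth maps $[0,1]^d\to\MM$. Say there are $J$ of them, with derivatives bounded in operator norm by $\Lambda$. Divide $[0,1]^d$ into $\lceil2\Lambda\sqrt d/\epsilon\rceil^d$ equal closed cubes. Their images cover $\MM$ and have diameter at most $\epsilon/2$. Remove from each image the preceding ones and discard empty sets. This partitions $\MM$ into Borel sets $A_1,\dots,A_N$ with
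\begin{equation}\label{eq:cells}
\operatorname{diam}A_i\le\epsilon/2,\qquad N\le C\epsilon^{-d},\qquad C=J(2\Lambda\sqrt d+1)^d.
\end{equation}

\paragraph{Step 2: The generator.}
Pick $x_i\in A_i$. Cut $[0,1]$ into consecutive intervals $I_i=[t_{i-1},t_i]$ of lengths $Q(A_i)$, possibly zero. Let $k$ be the least integer with $2^k>2N\kappa\sqrt D/\epsilon$, and set
\[
\phi_i(t)=\sigma\bigl(1-2^k\dist(t,I_i)\bigr),\qquad g(z)=\sum_{i=1}^Nx_i\,\phi_i(z_1).
\]

\paragraph{Step 3: The network.}
The two neurons $u=\sigma(t_{i-1}-z_1)$ and $v=\sigma(z_1-t_i)$ have sum $\dist(z_1,I_i)$. The layer
\[
(u,v)\longmapsto\bigl(\sigma(u+v),\,\sigma(u+v)\bigr)
\]
doubles this sum. After $k$ such layers, the neuron $\sigma(1-u-v)$ equals $\phi_i(z_1)$. Run these $N$ blocks side by side, and take the output matrix with columns $x_1,\dots,x_N$. This computes $g$ with $k+3\le L$ affine maps and at most $2N$ neurons in each hidden layer. The entries of the output matrix lie in $[-B,B]$, and all other parameters lie in $[-1,1]$. Hence $g\in\GG(m,L,p,\kappa)$.

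\paragraph{Step 4: The error.}
Let $f(z)=\sum_ix_i\one_{I_i}(z_1)$. Then $f_\sharp\rho=\sum_iQ(A_i)\delta_{x_i}$ is the image of $Q$ under the map sending each $A_i$ to $x_i$, so $W_1(f_\sharp\rho,Q)\le\epsilon/2$ by \eqref{eq:couple}. The region between the graphs of $\phi_i$ and $\one_{I_i}$ consists of two triangles of height $1$ and base $2^{-k}$. Since $\|x_i\|\le\kappa\sqrt D$, a second use of \eqref{eq:couple} gives
\[
W_1(g_\sharp\rho,Q)\le\frac\epsilon2+\sum_{i=1}^N\|x_i\|\int_\RR|\phi_i-\one_{I_i}|
\le\frac\epsilon2+N\kappa\sqrt D\,2^{-k}<\epsilon.
\]
This completes the proof. \qed

\paragraph{Dependence on $D$.}
The constant $C$ is determined by the charts and the Riemannian metric, so it does not depend on the embedding. To remove $D$ from the depth as well, include $D$ copies of each first-layer neuron, and let the first doubling layer sum all $2D$ neurons of its block. The slope $2^k$ becomes $D2^k$, so $2^k>2N\kappa/\epsilon$ suffices. The hidden width becomes $2DN$.

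\subsection{Proof of Theorem \ref{thm:stat}}\label{sec:stat}

The class in Theorem~\ref{thm:main} does not depend on the target, and the target needs no density. We may therefore apply that theorem to $Q_n$, which gives $W_1(\widehat g_{n\sharp}\rho,Q_n)<\epsilon$. By the triangle inequality,
\begin{equation}\label{eq:erm}
\bigl|W_1(\widehat g_{n\sharp}\rho,Q)-W_1(Q_n,Q)\bigr|<n^{-1/(d+\delta)}.
\end{equation}
The theorem follows on taking expectations and using the classical rate for empirical measures, stated next and derived in Appendix~\ref{app:emp}. \qed

\begin{lemma}\label{lem:emp}
Under Assumption~\ref{as}, if $\delta>0$ and $d+\delta\ge2$, then $\EE\,W_1(Q_n,Q)\le C_\delta n^{-1/(d+\delta)}$.
\end{lemma}

To see why $d+\delta\ge2$ is needed, let $Q$ be any target other than a point mass. Jensen's inequality gives $W_1(Q_n,Q)\ge\|n^{-1}\sum_jX_j-\EE X_1\|$. By the central limit theorem, the right side has expectation at least a positive multiple of $n^{-1/2}$ for large $n$. If $d+\delta<2$, then \eqref{eq:erm} still holds and its right side is $o(n^{-1/2})$. The expected error of $\widehat g_n$ is then of order at least $n^{-1/2}$, so it is not $O(n^{-1/(d+\delta)})$.

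\section{Discussion}

The proof gives each resource one task. The width counts the cells, the depth makes the trapezoids steep, and one input coordinate chooses a cell. Geometry enters only through \eqref{eq:cells}, so the argument applies to any bounded set that admits such partitions.

Two limitations suggest further work. First, we do not claim that the width $\epsilon^{-d}$ is optimal. With unrestricted weights, \citet{yang} obtain narrower networks. Second, our generator places most of its mass on finitely many points, so it is open to the memorization objection that \citet{dahal} and \citet{wang} raise against discrete constructions. The conclusion of Theorem~\ref{thm:old} does not exclude such generators. A theory that does exclude them will need an additional requirement, such as a bound on the Lipschitz constant of the generator.

\appendix
\section{Additional Proof Details}

\subsection{Proof of Lemma \ref{lem:emp}}\label{app:emp}

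Let $\Delta$ be the Euclidean diameter of $\MM$, and let $\mathcal N(u)$ be the least number of balls of radius $u$, centered in $\MM$, that cover $\MM$. \citet[Proposition 1.1]{blg} prove that, for an absolute constant $c$ and every $t>0$,
\[
\EE\,W_1(Q_n,Q)\le c\Bigl(t+n^{-1/2}\int_t^{\Delta/4}\sqrt{\mathcal N(u)}\,du\Bigr),
\]
where the integral is read as zero if $t>\Delta/4$. By \eqref{eq:cells} and the monotonicity of $\mathcal N$, there is a constant $C'$ with $\mathcal N(u)\le C'u^{-d}$ for $0<u\le\Delta$. Take $t=n^{-1/(d+\delta)}$. Since $d+\delta\ge2$, every $u\ge t$ satisfies
\[
n^{-1/2}=t^{(d+\delta)/2}\le t\,u^{(d+\delta)/2-1}.
\]
Therefore
\[
\EE\,W_1(Q_n,Q)\le c\,t\Bigl(1+\sqrt{C'}\int_0^{\Delta}u^{\delta/2-1}\,du\Bigr),
\]
and the last integral is finite. \qed

\subsection{Proof of Corollary \ref{cor}}

In Step 2, let $k$ be the least integer with $2^{k/r}>2N\kappa\sqrt D/\epsilon$. Then $k+3\le rL$, and the width and the weight bound are unchanged. The function $\phi_i-\one_{I_i}$ takes values in $[0,1]$ and has integral $2^{-k}$, so its $L^r$ norm is at most $2^{-k/r}$. Step 4, with Minkowski's inequality, now gives
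\[
W_r(g_\sharp\rho,Q)\le\frac\epsilon2+N\kappa\sqrt D\,2^{-k/r}<\epsilon,
\]
as required. \qed

\end{document}
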